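\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SOS}{\mathrm{SOS}}
\newcommand{\ud}{u_{\mathrm{d}}}
\newcommand{\Ln}{L_{\mathrm{n}}}
\newcommand{\Kn}{K_{\mathrm{n}}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{Sum-of-squares control of bilinear systems:\\
The price of the denominator and the\\ hardness of choosing it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum-of-squares (SOS) design of rational controllers for uncertain bilinear systems, such as Koopman surrogate models, is convex because the controller's denominator is fixed in advance. We show that this restriction cannot be removed efficiently unless $\mathrm{P}=\mathrm{NP}$. For systems with $N$ states, it is NP-hard to distinguish the case that a quadratic denominator makes the design feasible from the case that no denominator of degree up to a constant times $\log N$ does so for any positive error bound. The hard systems have more inputs than states, and all of them are robustly stabilized by an explicit controller. For rational controllers of degree two, the hardness persists under any method of proving robust stability. The proofs rest on the fact that the design is constrained by \emph{complex} states at which the input matrix loses rank, where the denominator acts through a Blaschke product. For systems whose input matrix depends on a single state and is uniformly well conditioned, this also determines the worst-case degree and shows that the denominator $(1+x_1^2)^\alpha$ is nearly optimal. An example shows that alternating optimization can stall at an arbitrarily small robustness margin.
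\end{abstract}

\begin{IEEEkeywords}
Bilinear systems, Koopman operator, sum-of-squares optimization, computational complexity
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Koopman methods replace an unknown nonlinear system by a bilinear surrogate whose error is bounded in proportion to state and input~\cite{safedmd,overview}. A controller that stabilizes the surrogate for all such errors then comes with guarantees for the true system. Designs based on linear matrix inequalities treat the bilinear term as an uncertainty and give local guarantees~\cite{gainsched}. Str\"asser, Berberich, and Allg\"ower~\cite{source} keep the bilinear term and search for a globally stabilizing rational controller by sum-of-squares (SOS) optimization. Their program is convex once the user has fixed the scalar denominator $\ud$ of the controller. The same device has since been used for learning from noisy data~\cite{endtoend}, predictive control~\cite{xie}, and output feedback~\cite{inputoutput}.

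Little is known about how to choose $\ud$. In~\cite{source}, it is suggested to raise its degree or to optimize it while the Lyapunov matrix is held fixed. Necessary conditions on the degrees of numerator and denominator are derived in~\cite{vatani}, and~\cite{newton} designs rational controllers by iterating convex programs. The limitations found in~\cite{hanna} concern quadratic Lyapunov functions and are independent of the controller class. General bilinear matrix inequalities~\cite{toker} and structured or static output feedback~\cite{blondel,ahmadi,barkai} are NP-hard. These results do not cover the present problem, in which the full state is measured and a change of variables might have restored convexity, as it does for linear state feedback. We are not aware of an earlier complexity result on the choice of the denominator.

In this paper, we show that no efficient convexification exists unless $\mathrm{P}=\mathrm{NP}$, even if the degree may be increased. Our main result (Theorem~\ref{thm:hard}) states that it is NP-hard to tell whether a quadratic denominator works or every denominator of degree at most $2\gamma\log N$ fails, where $N$ is the state dimension and $\gamma>0$ is a constant. In particular, no polynomial-time rule for choosing a denominator of any constant degree can match the best quadratic one. The hard systems have more inputs than states. For controllers of degree two, the hardness does not depend on the certificate (Corollary~\ref{cor:anycert}). The underlying tool is a Hautus-type test at complex states (Theorem~\ref{thm:hautus}). When the input matrix depends on one state only, the test is exact for a family of systems (Theorem~\ref{thm:cycle}), and it gives nearly matching bounds on the worst-case degree for well-conditioned input matrices (Theorem~\ref{thm:degree}).

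Several ideas are borrowed. Blaschke products govern approximation with prescribed poles~\cite{walsh}, and our test is an analogue, in the state variable, of the sensitivity bounds caused by right half-plane zeros~\cite{zames}. The combinatorial part of the reduction follows the hardness proof for set cover in~\cite{lund}. A related phenomenon is the absence of uniform denominators in Hilbert's 17th problem~\cite{reznick}. Our lower bounds have a different cause, since they also hold if the SOS constraint is replaced by pointwise semidefiniteness.

Section~\ref{sec:setting} recalls the design. Section~\ref{sec:fixed} quantifies the effect of a given denominator, and Section~\ref{sec:hard} proves that choosing one is hard. Section~\ref{sec:examples} contains examples and Section~\ref{sec:conclusion} concludes.

\emph{Notation:}
The imaginary unit is $\jj$, the unit vectors are $e_i$, and $[M]=\{1,\dots,M\}$. Norms are Euclidean, and $\|v\|_P^2=v^*Pv$. The symbol $\star$ stands for a block fixed by symmetry. The real polynomials of degree at most $d$ form $\R[x,d]$. A matrix belongs to $\SOS[x,2d]$ if it equals $T^\top T$ for a matrix $T$ with entries in $\R[x,d]$. A polynomial belongs to $\SOS_+[x,2d]$ if it is in $\SOS[x,2d]$ after subtracting some positive constant.

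\section{Problem setting}\label{sec:setting}
We consider plants
\begin{equation}\label{eq:plant}
x_+=Ax+B(x)u+r,\quad \|r\|\le c_x\|x\|+c_u\|u\|,
\end{equation}
with $x\in\R^N$, $u\in\R^m$, and affine $B(x)=B_0+\tilde B(I_m\otimes x)$. Given $\alpha\ge1$, $\ud\in\SOS_+[x,2\alpha]$, and $c_x,c_u>0$, the design of~\cite{source} searches for $P\succ0$, $\Ln\in\R[x,2\alpha-1]^{m\times N}$, $\tau\in\SOS_+[x,2\alpha]$, and $\rho>0$ such that
\begin{equation}\label{eq:sos}
\begin{bmatrix}
\ud P-\tau I&0&0&\ud AP+B\Ln\\
\star&\frac{\tau}{2c_x^2}I&0&\ud P\\
\star&\star&\frac{\tau}{2c_u^2}I&\Ln\\
\star&\star&\star&\ud(P-\rho I)
\end{bmatrix}
\end{equation}
belongs to $\SOS[x,2\alpha]$. Then $u=K(x)x$ with
\[
K=\Kn/\ud,\qquad \Kn=\Ln P^{-1},
\]
globally exponentially stabilizes~\eqref{eq:plant}. We write $F=A+BK$. The Koopman-based design of~\cite{source} solves the same program in the lifted state.

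A solution remains feasible if $c_x$, $c_u$, or $\rho$ decreases or if $\alpha$ increases. We call $\ud$ \emph{admissible} if~\eqref{eq:sos} is feasible for some $c_x,c_u>0$. The program is convex for fixed $\ud$, and it is convex in $(\ud,\Ln,\tau)$ for fixed $(P,\rho)$. Our goal is to understand the joint problem.

The following function measures the effect of $\ud$. On a real line $t\mapsto x_0+te$, factor $\ud(x_0+te)=q(t)\bar q(t)$, where $q$ has all its roots $w_l$ in the open upper half-plane and $\bar q$ has the conjugate coefficients. There are at most $\alpha$ such roots. The \emph{Blaschke product} of $\ud$ on this line is $b=q/\bar q$, so that
\begin{equation}\label{eq:blaschke}
|b(\zeta)|=\prod_l\frac{|\zeta-w_l|}{|\zeta-\bar w_l|}.
\end{equation}
It has modulus one on $\R$. In the upper half-plane, it vanishes exactly at the roots of $\ud$.

\section{The price of a fixed denominator}\label{sec:fixed}
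We begin with a necessary condition that holds for every plant.

\begin{theorem}\label{thm:hautus}
Suppose the matrix~\eqref{eq:sos} is positive semidefinite for all $x\in\R^N$, and let $v\in\C^N\setminus\{0\}$.
\begin{enumerate}
\item[(a)] If $B(x_0+\zeta e)^\top v=0$ for a real line and $\im\zeta\ge0$, then
\[
\|b(\zeta)A^\top v+w\|_P<\|v\|_P
\]
for all $w\in\C^N$ with $\|w\|\le\sqrt2c_x\|v\|$. If also $A^\top v=\lambda v$, then $|\lambda b(\zeta)|+\sqrt2c_x<1$.
\item[(b)] If $\|B(x)^\top v\|\le\sqrt2c_u\|v\|$ for some $x\in\R^N$, then $\|A^\top v\|_P<\|v\|_P$.
\end{enumerate}
\end{theorem}

\begin{proof}
For real $x$ and complex vectors $w,h$, put $g=F^\top v+w+K^\top h$. We divide~\eqref{eq:sos} by $\ud$ and evaluate its Hermitian form at $(v,w,h,-g)$. This gives
\[
\|g\|_P^2+\rho\|g\|^2\le\|v\|_P^2-\frac{\tau}{\ud}\Big(\|v\|^2-\frac{\|w\|^2}{2c_x^2}-\frac{\|h\|^2}{2c_u^2}\Big).
\]
Whenever the bracket is nonnegative, it follows that $\|g\|_P\le\theta\|v\|_P$ with $\theta=(1+\rho/\|P\|)^{-1/2}<1$. The choice $w=0$, $h=-B^\top v$ proves (b).

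For (a), take $h=0$ and replace $w$ by $w/b(t)$. Then
\[
\phi(t)=b(t)A^\top v+\frac{(\Kn^\top B^\top)(x_0+te)\,v}{\bar q(t)^2}+w
\]
equals $bF^\top v+w$ and satisfies $\|\phi(t)\|_P\le\theta\|v\|_P$ for real $t$. The function $\phi$ is rational and has no pole in the closed upper half-plane. It is bounded on $\R$ and hence finite at infinity. By the maximum principle, the bound also holds at $\zeta$, where the middle term vanishes. For the last claim, let $w$ be a multiple of $v$ with the phase of $\lambda b(\zeta)$.
\end{proof}

Thus an unstable mode that is uncontrollable at a complex state forces a root of $\ud$ close to that state, although the plant never visits it. Next, we record a sufficient condition.

\begin{lemma}\label{lem:suff}
Let $\Kn\in\R[x,2\alpha-1]^{m\times N}$, $I\preceq P\preceq\Lambda I$, $0\le\theta<1$, and $k>0$. Suppose that
\begin{equation}\label{eq:two}
\ud\begin{bmatrix}\theta P&FP\\ \star&\theta P\end{bmatrix}
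\quad\text{and}\quad
\begin{bmatrix}\ud I&\Kn\\ \star&k^2\ud I\end{bmatrix}
\end{equation}
belong to $\SOS[x,2\alpha]$. Then~\eqref{eq:sos} is feasible whenever
\begin{equation}\label{eq:margin}
2\Lambda(c_x^2+k^2c_u^2)<(1-\theta)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Set $\sigma=1-\theta$, $\tau=\sigma\ud$, and $\Ln=\Kn P$. From~\eqref{eq:sos}, we subtract the first matrix of~\eqref{eq:two} in blocks $1,4$ and the matrices
\[
\ud\begin{bmatrix}\frac{\sigma}{2c_x^2}I&P\\ \star&\frac{2c_x^2}{\sigma}P^2\end{bmatrix},\qquad
\begin{bmatrix}\frac{\sigma\ud}{2c_u^2}I&\Kn P\\ \star&\frac{2k^2c_u^2\ud}{\sigma}P^2\end{bmatrix}
\]
in blocks $2,4$ and $3,4$, respectively. Both are SOS, the latter by congruence with the second matrix of~\eqref{eq:two}. The remainder is $\ud\diag(\sigma(P-I),0,0,W-\rho I)$, where $W=\sigma P-2\sigma^{-1}(c_x^2+k^2c_u^2)P^2$. By~\eqref{eq:margin} we have $W\succ0$, so the remainder is SOS for small $\rho>0$.
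\end{proof}

A symmetric matrix polynomial in one variable is SOS if and only if it is positive semidefinite on $\R$~\cite{clr}. Hence, if $B$, $\Kn$, and $\ud$ depend on the same single state, the hypothesis on~\eqref{eq:two} just says that $\|P^{-1/2}FP^{1/2}\|\le\theta$ and $\|K\|\le k$ pointwise.

We now introduce the plants used in the rest of the paper. A \emph{cycle plant} is given by a number $a>0$, a finite set of nodes, a permutation $\pi$ of the nodes, and, for each node $\nu$, an axis $i_\nu\in[p]$ and a number $\zeta_\nu$ with $\im\zeta_\nu>0$. Its state consists of $s\in\R^p$ and one $z_\nu\in\C$ per node, and each node has an input $u_\nu\in\C^p$. Without the residual, the dynamics are
\begin{equation}\label{eq:cycleplant}
s_+=0,\qquad z_{\nu,+}=az_{\pi(\nu)}+(s-\zeta_\nu e_{i_\nu})^\top u_\nu .
\end{equation}
Splitting $z_\nu$ and $u_\nu$ into real and imaginary parts gives a real plant~\eqref{eq:plant}. Let $v_\nu\in\C^N$ be the vector with $v_\nu^\top x=z_\nu$. Then
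\begin{equation}\label{eq:kernel}
A^\top v_\nu=av_{\pi(\nu)},\qquad B(\zeta_\nu e_{i_\nu})^\top v_\nu=0,
\end{equation}
where $s$ stands for the state $(s,0)$. We write $\beta_\nu=b(\zeta_\nu)$ for the Blaschke product of $\ud$ on the line $t\mapsto te_{i_\nu}$.

\begin{theorem}\label{thm:cycle}
If $\ud$ is admissible for a cycle plant, then
\begin{equation}\label{eq:criterion}
\prod_{\nu\in\mathcal C}a|\beta_\nu|<1\quad\text{for every cycle $\mathcal C$ of $\pi$.}
\end{equation}
If $p=1$ and $\ud$ depends only on $s$, the converse holds. If moreover $\pi$ is the identity, then~\eqref{eq:sos} is feasible for a given $c_x>0$ and some $c_u>0$ if and only if
\begin{equation}\label{eq:exact}
\sqrt2c_x<1-a\max_\nu|\beta_\nu| .
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:hautus}(a) and~\eqref{eq:kernel} give $a|\beta_\nu|\,\|v_{\pi(\nu)}\|_P<\|v_\nu\|_P$. Multiplying around a cycle proves~\eqref{eq:criterion}. The last claim of Theorem~\ref{thm:hautus}(a) shows that~\eqref{eq:exact} is necessary.

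For the converse, consider the controller
\[
u_\nu=\frac{a\,\bar q(s)}{\ud(s)}\cdot\frac{\beta_\nu\bar q(s)-q(s)}{s-\zeta_\nu}\,z_{\pi(\nu)} .
\]
The second fraction is a polynomial, so the numerator has degree at most $2\alpha-1$. The gain is at most $2a/\im\zeta_\nu$, and the closed loop is $z_{\nu,+}=a\beta_\nu b(s)^{-1}z_{\pi(\nu)}$ with $|b(s)|=1$.

By~\eqref{eq:criterion}, there are $g_\nu>a|\beta_\nu|$ and $\theta<1$ with $\prod_{\mathcal C}g_\nu\le\theta^{|\mathcal C|}$ for all cycles. Going once around each cycle and rescaling, we find weights $P_\nu\ge1$ with $g_\nu^2P_{\pi(\nu)}\le\theta^2P_\nu$. Let $P$ be diagonal with weight $1$ on $s$ and $P_\nu$ on $z_\nu$. Then $\|P^{-1/2}FP^{1/2}\|\le\theta$, and Lemma~\ref{lem:suff} applies. If $\pi$ is the identity, we use $P=I$ and $\theta=a\max_\nu|\beta_\nu|$ instead. Then~\eqref{eq:exact} implies~\eqref{eq:margin} for small $c_u$.
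\end{proof}

The same test shows how much can be gained by tuning in the worst case. For $a>0$ and $\kappa>1$, let $\mathcal P(a,\kappa)$ be the class of plants, of any dimensions, with $\|A\|\le a$, $B(x)=B_0+x_1B_1$, and
\[
\kappa^{-1}I\preceq H(x):=\frac{B(x)B(x)^\top}{1+x_1^2}\preceq\kappa I\quad\text{for all }x .
\]

\begin{theorem}\label{thm:degree}
Let $\omega=(\kappa-1)/(\kappa+1)$ and $\alpha\ge1$.
\begin{enumerate}
\item[(a)] For every plant in $\mathcal P(a,\kappa)$, the program~\eqref{eq:sos} with $\ud=(1+x_1^2)^\alpha$ is feasible if
\[
\sqrt{2c_x^2+8a^2\kappa c_u^2}<1-2a\omega^\alpha .
\]
\item[(b)] There is a plant in $\mathcal P(a,\kappa)$ with $N=2\alpha+3$ for which feasibility with any $\ud\in\SOS_+[x,2\alpha]$ implies $\sqrt2c_x<1-a\omega^\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\chi$ be the Chebyshev polynomial of degree $\alpha$ for $[\kappa^{-1},\kappa]$, normalized by $\chi(0)=1$. On this interval, $|\chi|\le2\omega^\alpha/(1+\omega^{2\alpha})\le1$. Write $\chi(h)=1-h\psi(h)$ and set
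\[
K=-B^\top\psi(H)A/(1+x_1^2).
\]
Then $\ud K$ is a polynomial of degree at most $2\alpha-1$, and $F=\chi(H)A$ has norm at most $2a\omega^\alpha$. Further, $\|K\|\le a\max_h|1-\chi(h)|/\sqrt h\le2a\sqrt\kappa$. Lemma~\ref{lem:suff} with $P=I$ gives the claim.

(b) For $\nu=0,\dots,\alpha$, let $\xi_\nu=\omega\exp(2\pi\jj\nu/(\alpha+1))$ and define $\zeta_\nu$ by $(\zeta_\nu-\jj)/(\zeta_\nu+\jj)=\xi_\nu$. With $s=x_1$, real inputs $u',u''$, and complex $z_\nu,u_\nu$, consider
\[
s_+=u'+su'',\qquad z_{\nu,+}=az_\nu+\frac{s-\zeta_\nu}{\sqrt{\im\zeta_\nu}}\,u_\nu .
\]
As a quadratic form in $(1,s)$, the function $|s-\zeta_\nu|^2/\im\zeta_\nu$ has determinant one and trace $2(1+\omega^2)/(1-\omega^2)=\kappa+\kappa^{-1}$. Hence the plant lies in $\mathcal P(a,\kappa)$.

Let $b$ be the Blaschke product of $\ud$ on the $s$-axis. In the variable $\xi=(\zeta-\jj)/(\zeta+\jj)$, we have $|b|=|f/f^*|$ for a polynomial $f=\sum_{l\le d}f_l\xi^l$ of degree $d\le\alpha$ and its reversal $f^*=\sum_l\bar f_l\xi^{d-l}$. Discrete Fourier orthogonality gives
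\begin{align*}
\tfrac1{\alpha+1}\textstyle\sum_\nu|f(\xi_\nu)|^2&=\textstyle\sum_l|f_l|^2\omega^{2l}\ge\omega^{2\alpha}\sum_l|f_l|^2\\
&\ge\omega^{2\alpha}\tfrac1{\alpha+1}\textstyle\sum_\nu|f^*(\xi_\nu)|^2 .
\end{align*}
So $|b(\zeta_\nu)|\ge\omega^\alpha$ for some $\nu$, and Theorem~\ref{thm:hautus}(a) applies with $\lambda=a$.
\end{proof}

For $a>1$, the least $\alpha$ at which every plant of $\mathcal P(a,\kappa)$ has an admissible denominator therefore satisfies
\[
\frac{\ln a}{\ln(1/\omega)}<\alpha\le1+\frac{\ln(2a)}{\ln(1/\omega)},
\]
where $\ln(1/\omega)\sim2/\kappa$ as $\kappa\to\infty$. The upper bound uses one denominator for the whole class, whereas the lower bound allows it to depend on the plant. For an individual plant, however, the right denominator can save almost all of this degree, since~\eqref{eq:exact} shows that $\alpha=1$ suffices for a single node. We show next that such savings are hard to find.

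\section{Hardness of choosing the denominator}\label{sec:hard}
Plants are now specified by rational matrices in binary encoding. Given $c>0$ and an integer $\bar\alpha\ge1$, consider the following two cases.
\begin{enumerate}
\item[(Y)] For some $\ud\in\SOS_+[x,2]$, the program~\eqref{eq:sos} is feasible with $\alpha=1$ and $c_x=c_u=c$.
\item[(N)] For all $\alpha\le\bar\alpha$, $\ud\in\SOS_+[x,2\alpha]$, and $c_x,c_u>0$, the program is infeasible, even if~\eqref{eq:sos} is only required to be positive semidefinite pointwise.
\end{enumerate}

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item[(a)] For every $\bar\alpha\ge1$, there is $c>0$ such that distinguishing (Y) from (N) is NP-hard.
\item[(b)] There is $\gamma>0$ such that the same holds for $\bar\alpha=\lceil\gamma\log N\rceil$ and $c=1/(50N)$.
\end{enumerate}
Both statements hold for cycle plants that are globally exponentially stabilized by an explicit controller whenever $c_x+2c_u<1$.
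\end{theorem}

The idea is to read~\eqref{eq:criterion} as a logical formula. A cycle is stabilized if $\ud$ vanishes at one of its nodes, so it acts as a clause. On each axis, $\ud$ has only $\alpha$ pairs of roots to spend. The following lemma makes this precise.

\begin{lemma}\label{lem:gadget}
Consider a cycle plant whose cycles have length at most $\ell$, with $a=1+1/\ell$ and $\zeta_\nu=\jj\eta_\nu$, $\eta_\nu>0$.
\begin{enumerate}
\item[(a)] Let $0<y_0\le1$, and let $\ud$ be a product of $\alpha$ factors $f_y=1+\sum_is_i^2/y_i^2$ with all $y_i\ge y_0$. Suppose that each cycle contains a node $\nu$ such that $y_{i_\nu}=\eta_\nu$ for one of these factors. Then~\eqref{eq:sos} is feasible with $c_x=c_u=y_0/(50\ell)$.
\item[(b)] Let $\ud\in\SOS_+[x,2\alpha]$ and $D\ge8\alpha\ell$. If $\ud(te_{i_\nu})$ has no root with modulus in $(\eta_\nu/D,\eta_\nu D)$, then $a|\beta_\nu|>1$.
\end{enumerate}
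\end{lemma}

\begin{proof}
(a) Select one such node $\nu$ in each cycle, together with its factor $f=f_y$, and put
\[
h=\diag(y)^{-2}(s+\jj\eta_\nu e_{i_\nu}),\qquad u_\nu=-\frac{a\,h}{f}\,z_{\pi(\nu)} .
\]
All other inputs are zero. Then $\Kn=\ud K$ has degree at most $2\alpha-1$. Moreover,
\[
(s-\zeta_\nu e_{i_\nu})^\top h=f,\qquad\|h\|^2\le f/y_0^2 .
\]
Hence $F$ is the constant matrix obtained from $A$ by setting the rows of the selected nodes to zero.

For any node $\nu$, let $d_\nu<\ell$ be the least $d\ge0$ for which $\pi^d(\nu)$ is selected. Let $P$ be diagonal with weight $1$ on $s$ and $a^{4d_\nu}$ on $z_\nu$. Then $I\preceq P\preceq55I$ and $\|P^{-1/2}FP^{1/2}\|\le\theta:=1/a$. So the first matrix in~\eqref{eq:two} is SOS.

Set $k=2/y_0$, and let $J$ be the real $2p\times2$ matrix of multiplication by $-ah$. Since $J^\top J=a^2\|h\|^2I$, we have
\begin{multline*}
\begin{bmatrix}fI&J\\ \star&k^2fI\end{bmatrix}
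=\begin{bmatrix}I\\J^\top\end{bmatrix}\begin{bmatrix}I&J\end{bmatrix}\\
+\diag\big((f-1)I,\ (k^2f-a^2\|h\|^2)I\big).
\end{multline*}
This matrix is SOS because nonnegative quadratics are SOS. Distinct nodes have distinct inputs and distinct predecessors. Up to a permutation, the second matrix in~\eqref{eq:two} is thus block diagonal, with the above blocks multiplied by $\ud/f$ and with positive multiples of $\ud$. Hence it is SOS as well. Finally, the left side of~\eqref{eq:margin} is at most $550/(50\ell)^2<1/(\ell+1)^2=(1-\theta)^2$.

(b) Each factor in~\eqref{eq:blaschke} is at least
\[
\frac{\big|\eta_\nu-|w_l|\big|}{\eta_\nu+|w_l|}\ge1-\frac2D .
\]
Thus $|\beta_\nu|\ge1-2\alpha/D\ge1-1/(4\ell)>1/a$.
\end{proof}

We reduce from Label Cover. An instance of size $n$ consists of a bipartite graph with vertex set $[p]$, an alphabet $[M]$, and a map $\varphi_{ii'}:[M]\to[M]$ for each edge $(i,i')$. Its \emph{value} is the largest fraction of edges with $\varphi_{ii'}(\lambda_i)=\lambda_{i'}$ over all labelings $\lambda\in[M]^p$. (Edge weights and partial maps would not affect the argument.) We use three known results.
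\begin{enumerate}
\item[(F1)] For each $\delta>0$, there is $M$ such that it is NP-hard to distinguish value $1$ from value at most $\delta$~\cite{almss,raz}.
\item[(F2)] The same holds with $M\le n$ and $\delta=(\log n)^{-3}$~\cite{dinur}.
\item[(F3)] In time polynomial in $M$ and $2^d$, one can construct a family $\mathcal F$ of subsets of $[M]$ with the following property~\cite{nss}. For all disjoint $X,Y\subseteq[M]$ with $|X|+|Y|\le d$, some member of $\mathcal F$ contains $X$ and is disjoint from $Y$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix $\bar\alpha$ and a Label Cover instance, and take $\mathcal F$ from (F3) with $d=2\bar\alpha$. For each edge $(i,i')$ and each $T\in\mathcal F$, form the nonempty \emph{clause}
\begin{equation}\label{eq:clause}
\{(i,\lambda):\varphi_{ii'}(\lambda)\in T\}\cup\{(i',\lambda):\lambda\notin T\}.
\end{equation}
Let $\ell\le2M$ be the largest size of a clause, and put $a=1+1/\ell$ and $D=8\bar\alpha\ell$. We build a cycle plant with one cycle per clause. This cycle has one node for each element $(i,\lambda)$ of the clause, with axis $i$ and $\zeta_\nu=\jj D^{2\lambda}$.

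Suppose the value is $1$, and let $(\lambda_i)$ satisfy all edges. If $\lambda_{i'}\in T$, then~\eqref{eq:clause} contains $(i,\lambda_i)$. Otherwise, it contains $(i',\lambda_{i'})$. Hence Lemma~\ref{lem:gadget}(a) applies to the single factor with $y_i=D^{2\lambda_i}$ and $y_0=1$. It gives (Y) with $c=1/(50\ell)$.

Suppose the value is below $\bar\alpha^{-2}$, and let $\ud\in\SOS_+[x,2\bar\alpha]$ be arbitrary. Let $\mathcal L_i$ be the set of all $\lambda\in[M]$ such that $\ud(te_i)$ has a root with modulus in $(D^{2\lambda-1},D^{2\lambda+1})$. These intervals are disjoint and roots come in conjugate pairs, so $|\mathcal L_i|\le\bar\alpha$.

There is an edge with $\varphi_{ii'}(\mathcal L_i)\cap\mathcal L_{i'}=\emptyset$. Otherwise, independent uniform labels from the sets $\mathcal L_i$ would satisfy every edge with probability at least $\bar\alpha^{-2}$. For this edge, choose $T\in\mathcal F$ that contains $\mathcal L_{i'}$ and is disjoint from $\varphi_{ii'}(\mathcal L_i)$. The clause~\eqref{eq:clause} then contains no pair whose label lies in the set of its vertex. By Lemma~\ref{lem:gadget}(b),
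\begin{equation}\label{eq:badcycle}
a|\beta_\nu|>1\quad\text{for all nodes $\nu$ of one cycle.}
\end{equation}
This violates~\eqref{eq:criterion}, whose proof used only pointwise semidefiniteness. So (N) holds.

For (a), we use (F1) with $\delta=\bar\alpha^{-2}/2$ and take $c=1/(100M)$. For (b), we use (F2) and run the construction with $\bar\alpha=\lceil\log n\rceil$. Then $\delta<\bar\alpha^{-2}$ for large $n$, and $\mathcal F$ and all bit lengths are polynomial in $n$. In particular, $\ell\le N\le n^{1/\gamma}$ for a constant $\gamma>0$, which gives the stated parameters.

Finally, the controller
\begin{equation}\label{eq:explicit}
u_\nu=-a\,\frac{s-\bar\zeta_\nu e_{i_\nu}}{\|s-\zeta_\nu e_{i_\nu}\|^2}\,z_{\pi(\nu)}
\end{equation}
satisfies $\|u\|\le2\|x\|$ and yields $x_+=r$. Hence $\|x_+\|\le(c_x+2c_u)\|x\|$.
\end{proof}

Theorem~\ref{thm:hard} has the following consequences unless $\mathrm P=\mathrm{NP}$. For any fixed $\alpha$, the largest error bound that can be certified by some denominator cannot be approximated in polynomial time within any factor. The least degree of an admissible denominator cannot be approximated within a factor $o(\log N)$. Even if (Y) is promised, no polynomial-time algorithm finds an admissible denominator of degree at most $2\bar\alpha$ with rational coefficients. Indeed, the sets $\mathcal L_i$ of its output could be computed in polynomial time, and checking whether they meet all clauses would decide the instance. In~\eqref{eq:explicit}, every node has its own quadratic denominator. The difficulty thus stems from asking for a \emph{common} denominator of low degree.

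The logarithm is the limit of this construction. If a quadratic denominator is admissible, then some labeling meets all clauses. Linear programming then finds a distribution of labels for each vertex such that every clause has total mass at least one. Independent sampling from these distributions misses a given clause with probability at most $\exp(-1)$. As there are at most $N/2$ clauses, $\lceil\ln N\rceil$ sampled labelings meet all of them with probability at least $1/2$. In that case, the product of the corresponding quadratics is admissible by Lemma~\ref{lem:gadget}(a).

One may hope to avoid the hardness by a better stability certificate, e.g., a nonquadratic Lyapunov function. For controllers of degree two, this is impossible.

\begin{corollary}\label{cor:anycert}
For some $c>0$, it is NP-hard to distinguish (Y) from the following case.
\begin{enumerate}
\item[(N$'$)] For every $c_x>0$ and every controller $u=\mu_{\mathrm n}(x)/\ud(x)$ with $\mu_{\mathrm n}\in\R[x,2]^m$ and $\ud\in\SOS_+[x,2]$, the closed loop has an unbounded trajectory along which $\|r\|\le c_x\|x\|$.
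\end{enumerate}
\end{corollary}

\begin{proof}
We use the reduction with $\bar\alpha=1$ and show that~\eqref{eq:badcycle} implies (N$'$). We treat $z$ as a real vector and write $A_z$, $B_z$ for the corresponding blocks, so that $\|A_zz\|=a\|z\|$. If $\|z\|$ is large, the residual can place $s_+$ anywhere in a given bounded set.

\emph{Case 1: $\ud$ depends on $z$.} Since $\ud\ge0$, the quadratic part of $\ud(0,z)$ is positive semidefinite and nonzero. Let $e$ be a unit eigenvector for a positive eigenvalue, and keep $s=0$. The controller is bounded on the cone $|e^\top z|\ge\delta\|z\|$, where $\delta=c_x/(a+1+c_x)$. For large $z$ in this cone, the nominal successor is $z'=A_zz+O(1)$. We add the residual $\pm c_x\|z\|e$ with the sign of $e^\top z'$. Then $z_+$ lies in the cone and $\|z_+\|\ge a\|z\|-O(1)$. As $a>1$, the trajectory diverges.

In the remaining cases, $\ud=\ud(s)$ and the nominal closed loop is
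\[
z_+=h_s(z)+F(s)z+g(s),
\]
where $h_s$ is homogeneous and quadratic in $z$, and $F=A_z+B_z\Kn/\ud$ for a polynomial matrix $\Kn(s)$.

\emph{Case 2: $h_s(e)\neq0$ for some $s$ and a unit vector $e$.} We hold $s$ at this value. Let $\varrho=\|z\|$ be large, let $z'$ be the nominal successor, and put $d=c_x\varrho e/2$. Since
\[
h_s(z'+d)+h_s(z'-d)-2h_s(z')=2h_s(d),
\]
one of the reachable points $z_+\in\{z',z'\pm d\}$ satisfies $\|h_s(z_+)\|\ge c_x^2\varrho^2\|h_s(e)\|/8$. In particular, $z_+$ is large, so $s$ can be held for another step. The next state is $h_s(z_+)+O(\|z_+\|)$. Hence one of these two states has norm at least a constant times $\varrho^2$, and we repeat the argument from there.

\emph{Case 3: $h_s=0$ for all $s$.} Let $\nu_1,\dots,\nu_L$ be the cycle in~\eqref{eq:badcycle}, with $\nu_{l+1}=\pi(\nu_l)$. Let $b_l$ be the Blaschke product of $\ud$ on the axis of $\nu_l$, and define
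\[
G(t)=G_1(t_1)\cdots G_L(t_L),\quad G_l(t_l)=b_l(t_l)F(t_le_{i_{\nu_l}}).
\]
As in Theorem~\ref{thm:hautus}, $G_l$ has no pole in the closed upper half-plane. By~\eqref{eq:kernel}, $G(\zeta_{\nu_1},\dots,\zeta_{\nu_L})$ has the left eigenvector $v_{\nu_1}$ with eigenvalue $\prod_la\beta_{\nu_l}$, whose modulus exceeds one.

Suppose $G(t)$ had spectral radius at most one for all $t\in\R^L$. Then $|\tr G(t)^j|\le N$ on $\R^L$ for all $j$. By the maximum principle in one variable at a time, this bound would also hold at $(\zeta_{\nu_1},\dots,\zeta_{\nu_L})$, contradicting the eigenvalue just found. Since $|b_l|=1$ on $\R$, some periodic real sequence of values of $s$ therefore has a transition matrix with spectral radius above one. Starting far out in an unstable direction, $z$ diverges and remains large at all times, so the residual can produce this sequence.
\end{proof}

\section{Examples}\label{sec:examples}
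The following examples are computed analytically.

\subsection{Sensitivity to the denominator}
Consider the cycle plant with one node, $p=1$, and $\zeta=\jj$. For $\ud=1+s^2$, we have $\beta=0$, so~\eqref{eq:exact} allows every $c_x<1/\sqrt2$ regardless of $a$. The denominator $\ud=0.01+(1+s)^2$, which appears in~\cite{source}, has the root $-1+0.1\jj$. Here $|\beta|=\sqrt{1.81/2.21}$, so this denominator is admissible only for $a<1.105$.

If the input matrix loses rank on an unstable mode at a real state, no denominator helps. This is the case in the building example of~\cite{source}, where $A=1$ and $B(x)=-(1+x)/2$. Theorem~\ref{thm:hautus}(b) at $x=-1$ shows that~\eqref{eq:sos} is infeasible for all $\ud$ and $c_x,c_u>0$. The feasibility reported there can therefore not hold in exact arithmetic.

\subsection{Alternating optimization}
Let $\alpha=1$, $a=3/2$, and $0<\varepsilon\le1/256$. On each of $p$ axes, we place a cycle of two nodes with $\zeta=\jj$ and $\zeta=\jj\varepsilon$, so that $N=5p$. By Theorem~\ref{thm:cycle} and Lemma~\ref{lem:gadget}(b), an admissible $\ud$ has on each axis a pair of roots with modulus in one of the disjoint intervals $(\varepsilon/16,16\varepsilon)$ and $(1/16,16)$. These choices define $2^p$ \emph{types}, all of which occur by Lemma~\ref{lem:gadget}(a). The type is locally constant. Hence the admissible denominators form at least $2^p$ connected components and are not the continuous image of a convex set.

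The type that uses $(1/16,16)$ on every axis certifies $c_x=c_u=1/100$. Every other type requires $c_u<\varepsilon$. To see this, take an axis with roots in $(\varepsilon/16,16\varepsilon)$, and let $\nu$ and $\nu'$ be its nodes at $\jj$ and $\jj\varepsilon$. Then $a|\beta_\nu|>1$, so Theorem~\ref{thm:hautus}(a) gives $\|v_{\nu'}\|_P<\|v_\nu\|_P$. Further, $\|B(0)^\top v_{\nu'}\|=\varepsilon\|v_{\nu'}\|$. For $c_u\ge\varepsilon$, Theorem~\ref{thm:hautus}(b) would give the opposite inequality.

Now suppose we increase the certified error bounds by alternating between fixed $\ud$ and fixed $P$. Two solutions with the same $P$ are joined by a segment of solutions for the smaller of their constants $c_x$, $c_u$, $\rho$. So the type never changes. For all but one of the $2^p$ initial types, the scheme remains below $c_u=\varepsilon$ forever.

\section{Conclusion}\label{sec:conclusion}
The denominator in the SOS design for bilinear systems must place roots near the complex states at which unstable modes are uncontrollable. For well-conditioned input matrices that depend on one state, a standard denominator does this almost as well as possible in the worst case. Exploiting the individual plant is NP-hard, even if a quadratic denominator exists and a logarithmically larger degree is allowed. Our hard instances have many inputs, and we have not shown that they arise by sampling a continuous-time system. The complexity for a fixed number of inputs remains open, as does an extension of Corollary~\ref{cor:anycert} to higher degrees. The controller~\eqref{eq:explicit} suggests that separate or matrix-valued denominators are a more promising direction than tuning a common scalar one.

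\end{document}
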